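# A short convergence proof for Ramlau's fixed point regularization of nonlinear ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramlau's fixed point algorithm minimizes the Tikhonov functional of a nonlinear equation $F(x)=y$ for geometrically decreasing regularization parameters and stops by the discrepancy principle. We give a short, self-contained proof of its convergence theorem. We assume that $F$ acts between Hilbert spaces, that $F'$ is globally Lipschitz continuous with constant $L$, and that a solution satisfies $x_*-\bar x=F'(x_*)^*\omega$ with $L\|\omega\|\le 1/4$. For a sufficiently large initial parameter and every reduction factor $q\in[2/3,1)$, each inner iteration converges linearly to the unique global minimizer, and the algorithm stops with an error $\mathcal O(\sqrt\delta)$ at noise level $\delta$. The proof rests on one inequality for the Tikhonov functional and one error identity for each of the two inner iterations. It uses neither second derivatives nor a region of convexity.

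**AMS Classification.** 65J15, 65J20, 65J22

## 1 Introduction

Let $F:X\to Y$ be an operator between real Hilbert spaces. We want to recover a solution $x_*$ of the possibly ill-posed equation

$$F(x)=y \tag{1.1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$, where $\delta>0$. Given an a priori guess $\bar x$, Tikhonov regularization [3, 4] approximates $x_*$ by a global minimizer of

$$\Phi_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2,\qquad \alpha>0. \tag{1.2}$$

Since $\Phi_\alpha$ need not be convex, finding such a minimizer is a problem in its own right.

One remedy is continuation: put $\alpha_k=q^k\alpha_0$ and start the minimization of $\Phi_{\alpha_k}$ at the minimizer of $\Phi_{\alpha_{k-1}}$. Ramlau's TIGRA algorithm [10] does this with a gradient method. Kokurin [7, 8] developed general two-stage schemes of this kind, and Wang, Anzengruber, Ramlau and Han [14] treated $\ell^p$ penalties. These analyses rely on local convexity properties of $\Phi_\alpha$.

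In [11], Ramlau replaced the gradient method by two fixed point iterations, with an operator $S_\alpha$ for large $\alpha$ and an operator $T_\alpha$ for small $\alpha$. His assumptions are:

I) $F$ has a continuous second Fréchet derivative.

II) $F$ is Fréchet differentiable, and $\|F'(x)-F'(z)\|\le L\|x-z\|$ for all $x,z\in X$, with $L>0$.

III) $x_*-\bar x=F'(x_*)^*\omega$ with $\|\omega\|\le\varrho$, where $\varrho>0$ is small.

His main result, [11, Theorem 15], says that for suitable $\alpha_0$ and $q\in(2/3,1)$ the algorithm stops after finitely many outer steps, with a residual between $\delta$ and $5\delta$ and an error $\mathcal O(\sqrt\delta)$. The proof establishes that $T_\alpha$ is a contraction through a long term-by-term estimate. It also takes the local convexity, the choice of $q$ and the termination from [10], and the rate from [9].

We prove this theorem without any of those results. Condition I is not needed, and throughout the paper "small" in III means

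$$L\varrho\le \tfrac14 . \tag{1.3}$$

This includes the range of [11], which requires $L\|\omega\|\le0.241$ and further smallness for the contraction property. Every $q\in[2/3,1)$ is allowed, and the existence of the minimizers is proved along the way.

Two observations shorten the argument. First, the Euler equation of the previous minimizer is itself a source condition. The inequality that yields the convergence rate therefore also controls the step from one minimizer to the next, including the lower bound for the residual. Second, the previous minimizer cancels from the definition of $T_\alpha$. We may replace it by the minimizer being sought, and the definition then becomes an error formula.

The tools are classical. Proposition 1 is the completion of the square used by Engl, Kunisch and Neubauer [4], written at an arbitrary base point. Its consequence, Proposition 2, is known; see also [6, Lemma 3] and [14, Theorem 2.7]. Comparing regularized solutions through their Euler equations is familiar from the study of parameter choice rules [12, 13], and uniqueness of minimizers under a small source condition appears in [14, Remark 2.10]. After the cancellation, $T_\alpha$ is the step of Bakushinskii's regularized Gauss–Newton method [1, 5] with $\alpha$ held fixed. Proposition 5 is the usual local estimate for a Gauss–Newton step with nonzero residual, cf. [2, Chapter 10]. Our contribution is the reduction of Ramlau's theorem to these elementary estimates, all of which are proved below.

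Section 2 deals with the minimizers of $\Phi_\alpha$. Sections 3 and 4 treat $S_\alpha$ and $T_\alpha$. The algorithm and the main theorem follow in Section 5.

## 2 Some results on the Tikhonov functional

We write

$$d(x)=y^\delta-F(x),\qquad E(x,z)=F(x)-F(z)-F'(z)(x-z).$$

Integrating II along a segment gives $\|E(x,z)\|\le\frac L2\|x-z\|^2$. The gradient of $\Phi_\alpha$ at $x$ is $2\alpha(x-\bar x)-2F'(x)^*d(x)$. Hence a global minimizer $u$ of $\Phi_\alpha$ satisfies

$$\alpha(u-\bar x)=F'(u)^*d(u),\qquad \|d(u)\|^2+\alpha\|u-\bar x\|^2\le\|d(\bar x)\|^2, \tag{2.1}$$

the second relation being $\Phi_\alpha(u)\le\Phi_\alpha(\bar x)$.

**Proposition 1** *Assume II. For all $x,z\in X$ and $v\in Y$,*

$$\begin{aligned}\|d(x)-v\|^2+(\alpha-L\|v\|)\|x-z\|^2\le{}&\|d(z)-v\|^2+\Phi_\alpha(x)-\Phi_\alpha(z)\\&+2\langle F'(z)^*v-\alpha(z-\bar x),\,x-z\rangle .\end{aligned} \tag{2.2}$$

*Proof:* Put $h=x-z$. Since $d(x)-d(z)=-F'(z)h-E(x,z)$, we have

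$$\begin{aligned}\|d(x)\|^2-\|d(z)\|^2&=\|d(x)-v\|^2-\|d(z)-v\|^2-2\langle v,F'(z)h+E(x,z)\rangle,\\ \alpha\|x-\bar x\|^2-\alpha\|z-\bar x\|^2&=\alpha\|h\|^2+2\alpha\langle z-\bar x,h\rangle .\end{aligned}$$

Add the two lines and use $2|\langle v,E(x,z)\rangle|\le L\|v\|\|h\|^2$. □

The inner product in (2.2) vanishes whenever $\alpha(z-\bar x)=F'(z)^*v$. We use this first with $z=x_*$.

**Proposition 2** *Assume II and III. If $u$ is a global minimizer of $\Phi_\alpha$ and $D=\|d(u)\|$, then*

$$\tfrac34\,\alpha\|u-x_*\|^2\le(D+\delta)(\delta+2\alpha\varrho-D). \tag{2.3}$$

*In particular, $D\le\delta+2\alpha\varrho$.*

*Proof:* With $(x,z,v)=(u,x_*,\alpha\omega)$, the inequalities (2.2) and (1.3) give

$$(D-\alpha\|\omega\|)^2+\tfrac34\,\alpha\|u-x_*\|^2\le(\delta+\alpha\|\omega\|)^2 .$$

Now factor the difference of the two squares. □

Next we take for $z$ the starting value of an inner iteration.

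**Proposition 3** *Assume II. Let either $z=\bar x$ and $p=0$, or let $z$ be a global minimizer of $\Phi_{\tilde\alpha}$ with $\tilde\alpha>\alpha$ and $p=\alpha/\tilde\alpha$. If*

$$L\|d(z)\|<\alpha, \tag{2.4}$$

*then $\Phi_\alpha$ has exactly one global minimizer $u$, and*

$$\|d(u)\|\ge(2p-1)\|d(z)\|,\qquad L\|z-u\|\le\sqrt{(1-p)\alpha},\qquad \|z-u\|\le\|u-\bar x\| . \tag{2.5}$$

*Proof:* In both cases $\alpha(z-\bar x)=F'(z)^*v$ with $v=p\,d(z)$, and $L\|v\|\le p\alpha$. By (2.2), every $x$ with $\Phi_\alpha(x)\le\Phi_\alpha(z)$ satisfies

$$\|d(x)-p\,d(z)\|^2+(1-p)\alpha\|x-z\|^2\le(1-p)^2\|d(z)\|^2 . \tag{2.6}$$

So this sublevel set is bounded, and $\|d(x)\|\le\|d(z)\|$ on it.

Take a minimizing sequence $(w_n)$ in this set and put $g_n=\nabla\Phi_\alpha(w_n)$. By II, the gradient is Lipschitz continuous on bounded sets. Hence there is a constant $C$ such that, for all $n$ and $0<t\le1$,

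$$\inf\Phi_\alpha\le\Phi_\alpha(w_n-tg_n)\le\Phi_\alpha(w_n)-t\|g_n\|^2+Ct^2 .$$

Thus $\limsup\|g_n\|^2\le Ct$ for all such $t$, that is, $g_n\to0$. Now (2.2), applied to the triple $(w_m,w_n,d(w_n))$, gives

$$(\alpha-L\|d(z)\|)\|w_m-w_n\|^2\le\Phi_\alpha(w_m)-\Phi_\alpha(w_n)-\langle g_n,w_m-w_n\rangle\to0\qquad(m,n\to\infty).$$

So $(w_n)$ converges, and its limit $u$ is a global minimizer. It is unique, because a sequence alternating between two minimizers must also converge.

The first two estimates in (2.5) follow from (2.6) with $x=u$, by the triangle inequality and by (2.4), respectively. The third is trivial for $z=\bar x$. Otherwise, apply (2.2) to $\Phi_{\tilde\alpha}$ with $x=u$ and $v=d(z)$. Using (2.4) and $\Phi_{\tilde\alpha}(z)\ge\Phi_\alpha(z)\ge\Phi_\alpha(u)$, we obtain

$$(\tilde\alpha-\alpha)\|u-z\|^2\le\Phi_{\tilde\alpha}(u)-\Phi_{\tilde\alpha}(z)\le\Phi_{\tilde\alpha}(u)-\Phi_\alpha(u)=(\tilde\alpha-\alpha)\|u-\bar x\|^2 .$$

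□

## 3 The fixed point iteration for large regularization parameters

The first operator of [11] is

$$S_\alpha(x)=\bar x+\frac1\alpha F'(x)^*d(x). \tag{3.1}$$

It is used for $\alpha>\bar\alpha$, where

$$\bar\alpha=L\big(\|y^\delta\|+\|F(\bar x)\|\big)+N^2+2LrN,\qquad N=\|F'(\bar x)\|+Lr . \tag{3.2}$$

This is the constant of [11, (3.4)] with its terms collected. As in [11, Proposition 4], the radius $r>0$ is fixed so that the closed ball $B_r(\bar x)$ contains the global minimizers of $\Phi_\alpha$ for the parameters $\alpha>\bar\alpha$ in use. By (2.1) it suffices that $r^2\bar\alpha\ge\|d(\bar x)\|^2$, which holds for all large $r$. Note that $\|F'\|\le N$ on $B_r(\bar x)$.

**Proposition 4** *Assume II, and let $u\in B_r(\bar x)$ be a global minimizer of $\Phi_\alpha$. If $\|x-u\|\le r$, then*

$$\|S_\alpha(x)-u\|\le\frac{\bar\alpha}{\alpha}\|x-u\| . \tag{3.3}$$

*Proof:* By (2.1),

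$$\alpha\big(S_\alpha(x)-u\big)=\big(F'(x)-F'(u)\big)^*d(u)-F'(x)^*\big(F(x)-F(u)\big).$$

Here $\|d(u)\|\le\|y^\delta\|+\|F(\bar x)\|$, $\|F'(x)\|\le N+Lr$ and $\|F(x)-F(u)\|\le(N+\frac12Lr)\|x-u\|$. Finally, $(N+Lr)(N+\frac12Lr)\le N^2+2LrN$ because $Lr\le N$. □

## 4 The fixed point iteration for small regularization parameters

Let $F_\alpha(x)=F'(x)^*F'(x)+\alpha I$. The second operator, in the form [11, (5.6)], is

$$T_\alpha(x)=z+F_\alpha(x)^{-1}\Big[F'(x)^*\big(d(x)-F'(x)(z-x)\big)-\alpha(z-\bar x)\Big], \tag{4.1}$$

where $z$ is the minimizer for the previous parameter. The terms of the bracket that contain $z$ add up to $-F_\alpha(x)z$. Hence *the right-hand side of (4.1) is the same for every $z\in X$.*

**Proposition 5** *Assume II, and let $u$ be a global minimizer of $\Phi_\alpha$. For every $x\in X$,*

$$\|T_\alpha(x)-u\|\le\left(\frac{L\|d(u)\|}{\alpha}+\frac{L\|x-u\|}{4\sqrt\alpha}\right)\|x-u\| . \tag{4.2}$$

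*Proof:* Put $A=F'(x)$ and choose $z=u$ in (4.1). From $d(x)-A(u-x)=d(u)+E(u,x)$ and (2.1) we get

$$T_\alpha(x)-u=F_\alpha(x)^{-1}\big(A-F'(u)\big)^*d(u)+F_\alpha(x)^{-1}A^*E(u,x).$$

The claim follows from the spectral bounds $\|(A^*A+\alpha I)^{-1}\|\le1/\alpha$ and $\|(A^*A+\alpha I)^{-1}A^*\|\le1/(2\sqrt\alpha)$. □

## 5 Convergence of the fixed point regularization algorithm

Let $R_\alpha=S_\alpha$ for $\alpha>\bar\alpha$ and $R_\alpha=T_\alpha$ for $\alpha\le\bar\alpha$. The algorithm of [11] is given below. As in that paper, each inner iteration is carried to its limit.

- Choose $x_0\in X$, $\alpha_0>\bar\alpha$ and $q\in(0,1)$. Put $u_{-1}=x_0$.
- For $k=0,1,2,\dots$
  - put $\alpha_k=q^k\alpha_0$;
  - iterate $R_{\alpha_k}$, starting at $u_{k-1}$, and call the limit $u_k$;
  - if $\|y^\delta-F(u_k)\|\le5\delta$, put $k_*=k$ and stop.

**Theorem 6** *Assume II and III with $L\varrho\le1/4$, and let $r$ and $\bar\alpha$ be as in Section 3. Take $x_0=\bar x$, any $\alpha_0>\bar\alpha$ and any $q\in[2/3,1)$.*

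*a) In every outer step the inner iteration converges, and $u_k$ is the unique global minimizer of $\Phi_{\alpha_k}$. Each inner step multiplies the distance to $u_k$ by at most $\bar\alpha/\alpha_k$ if $\alpha_k>\bar\alpha$, and by at most $9/10$ otherwise.*

*b) The algorithm stops at a finite index $k_*$. Either $k_*=0$ or $\alpha_{k_*}>\delta/\varrho$.*

*c) Suppose that*

$$\|y^\delta-F(\bar x)\|\ge(1+\bar\alpha/\alpha_0)\,\delta . \tag{5.1}$$

*Then*

$$\delta\le\|y^\delta-F(u_{k_*})\|\le5\delta\qquad\text{and}\qquad\|x_*-u_{k_*}\|\le4\sqrt{\varrho\delta}. \tag{5.2}$$

*For any other $x_0\in X$, the same conclusions hold for all sufficiently large $\alpha_0$, except that no reduction factor is asserted for the very first inner step.*

*Proof:* Write $D_k=\|d(u_k)\|$, and let first $x_0=\bar x$.

a) We use induction on $k$ and begin by checking (2.4) for $z=u_{k-1}$ and $\alpha=\alpha_k$. For $k=0$ we have $L\|d(\bar x)\|\le\bar\alpha<\alpha_0$. If a step $k\ge1$ is carried out, then the stopping rule, Proposition 2 and $q\ge2/3$ give

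$$5\delta<D_{k-1}\le\delta+2\varrho\alpha_{k-1}\le\delta+3\varrho\alpha_k .$$

Therefore

$$\delta<\varrho\alpha_k\qquad\text{and}\qquad LD_{k-1}<4L\varrho\alpha_k\le\alpha_k . \tag{5.3}$$

So Proposition 3 applies, with $p=0$ for $k=0$ and $p=q$ for $k\ge1$. Let $u$ be the unique global minimizer of $\Phi_{\alpha_k}$.

If $\alpha_k>\bar\alpha$, then $\|u_{k-1}-u\|\le\|u-\bar x\|\le r$ by (2.5). By Proposition 4, the iterates stay within distance $r$ of $u$ and converge to $u$ with factor $\bar\alpha/\alpha_k$.

If $\alpha_k\le\bar\alpha$, then $k\ge1$. Proposition 2 and (5.3) give $L\|d(u)\|\le3L\varrho\alpha_k\le\frac34\alpha_k$. By (2.5), the starting value lies in the ball $L\|x-u\|\le\sqrt{\alpha_k/3}$. On this ball the factor in (4.2) is at most

$$\frac34+\frac1{4\sqrt3}<\frac9{10}.$$

So the iterates stay in the ball and converge to $u$. In both cases $u_k=u$.

b) By (5.3), a step $k\ge1$ is carried out only if $q^k\alpha_0>\delta/\varrho$.

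c) The bound $D_{k_*}\le5\delta$ is the stopping rule. If $k_*\ge1$, then (2.5) gives

$$D_{k_*}\ge(2q-1)D_{k_*-1}>\tfrac53\,\delta .$$

If $k_*=0$, then $u_0\in B_r(\bar x)$, and $\|u_0-\bar x\|\le ND_0/\alpha_0$ by (2.1). Since $N^2\le\bar\alpha$, it follows that

$$\|d(\bar x)\|\le D_0+N\|u_0-\bar x\|\le(1+\bar\alpha/\alpha_0)D_0,$$

and (5.1) yields $D_0\ge\delta$. Inserting $\delta\le D_{k_*}\le5\delta$ into (2.3), we find $\frac34\|u_{k_*}-x_*\|^2\le12\varrho\delta$. This proves (5.2).

Finally, let $x_0$ be arbitrary. As $\alpha_0\to\infty$, both $S_{\alpha_0}(x_0)$ and the minimizer of $\Phi_{\alpha_0}$ tend to $\bar x$, by (3.1) and (2.1). For large $\alpha_0$ their distance is at most $r$, so Proposition 4 applies from the second inner step on. The limit $u_0$, and hence the rest of the run, is the same as for $x_0=\bar x$. □

Condition (5.1) costs nothing in comparison with [11]. The assumption $\|y^\delta-F(\bar x)\|>5\delta$, under which the two-sided residual bound is quoted in [11, Theorem 3], implies (5.1) for every $\alpha_0>\bar\alpha$. If only $\|y^\delta-F(\bar x)\|>\delta$, then (5.1) holds for all large $\alpha_0$.

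In the remaining case $\|y^\delta-F(\bar x)\|\le\delta$, the algorithm stops at $k_*=0$, and (2.1) shows that $D_0<\delta$ unless $u_0=\bar x$ and $\|d(\bar x)\|=\delta$. Apart from this exception, the lower residual bound is then false for every choice of parameters. The error bound in (5.2) still holds for $\alpha_0\ge\delta/\varrho$, because (2.3) gives $\frac34\|u_0-x_*\|^2\le\delta^2/\alpha_0+4\varrho\delta\le5\varrho\delta$.
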